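# The Memory Cost of Iterated Buy-Low, Sell-High Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koolen and Vovk characterised the payoffs that an online trader can guarantee in terms of one purchase followed by one sale. Their strategies need to remember only two numbers. We show that this economy ends at the third trade. Fix the number $k\ge2$ of trades, and place the thresholds of the guarantee on a grid with $n$ levels on each side of the initial price. To meet an achievable guarantee in full, a deterministic finite-state strategy needs $\Theta(n^{\lfloor k/3\rfloor})$ bits in the worst case, times $\log n$ when $k\equiv2\pmod 3$. For $k\ge4$, a strategy with linearly updated real registers needs $2^{\Theta(n^{\lfloor k/4\rfloor})}$ registers in the worst case. For $k\ge3$ and the grid of powers of two, we also determine how much memory extra capital can replace. Multiplying the capital by a fixed $c>1$ reduces the requirement to $\Theta(n)$ bits. For growing $c$ it becomes $n/c^{1/\lfloor (k-1)/2\rfloor}$, up to logarithmic terms.

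*Keywords:* online investment, adjusters, space lower bounds, finite-state gambling

## 1. Introduction

An investor trades one security against an adversarial market, following the protocol of Figure 1.

> The price starts at $\omega_0=1$ and the capital at $K_0$.
> In rounds $t=1,2,\dots$, for as long as the price is positive:
> - Investor decides to hold $S_t\in\mathbb R$ shares.
> - Market announces $\omega_t\ge0$.
> - The capital becomes $K_t=K_{t-1}+S_t(\omega_t-\omega_{t-1})$.
>
> Figure 1: The trading game

His advisor promises a capital of at least $G(a,b)$ once the price has fallen to $a$ and then risen to $b$. Koolen and Vovk (2014) found exactly which such promises can be kept. Keeping them takes very little bookkeeping: the lowest price so far and the payoff already owed are enough.

Now suppose that the promise refers to $k$ alternating trades, for example selling high, buying back low and selling high again. Three questions arise.

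1. How much of the price history must the advisor *remember*?
2. Does it help to spread the money over *accounts*, whose balances have unlimited precision?
3. How much can she forget if she is given *extra capital*?

We answer each question with a lower bound and a matching or nearly matching strategy. The questions join the two directions left open in Section 7.3 of Koolen and Vovk (2014): guarantees for iterated trading, and the resources needed to execute a guarantee.

### 1.1. Related Work

We draw on work about trading guarantees and on work about automata.

#### 1.1.1. Trading guarantees

Dawid et al. (2011) treated a single sale, for which the running maximum summarises the past. For a purchase and a sale, Theorem 8 of Koolen and Vovk (2014) expresses the capital needed in any situation through the current price and the two numbers above. The upper bound for $k=2$ in our Theorem 1 is therefore essentially theirs. We also borrow their use of random walks and Brownian motion to price guarantees, which is related to Vovk (2012).

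Koolen and De Rooij (2013) trade repeatedly by mixing threshold strategies, using $O(T)$ space for $T$ prices. We know of no earlier memory lower bounds for guarantees of this kind.

#### 1.1.2. Memory and subsequences

Finite-state gamblers go back to Schnorr and Stimm (1972); see also Feder (1991). Memory lower bounds for prediction with expert advice (Srinivas et al., 2022; Peng and Rubinstein, 2023) exploit a large number of experts. Here there are only two, cash and the security.

Words with the same short subsequences form the classes of Simon's (1975) congruence. These were counted by Kátai-Urbán et al. (2012) and Karandikar et al. (2015). The former use a recursion in which two more letters cost a factor of the order of the alphabet size in the logarithm of the count. Section 3 develops analogues for threshold crossings of walks.

We also use residual automata (Nerode, 1958), their linear counterpart (Carlyle and Paz, 1971) and the rank of set disjointness (Kushilevitz and Nisan, 1997). Section 6.1 adapts the covering argument for membership testers of Carter et al. (1978). The window in Section 6.3 is the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989).

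### 1.2. The third trade

One trade needs one number and two trades need two, so one might expect $k$ trades to need about $k$. Here is an informal reason why they do not.

Divide one share equally among $m$ clerks. Clerk $i$ sells at price $2^i$, buys back at $2^{i-h}$, and sells for good at $2^{m+i}$. Together they guarantee $2^{m+i+h}/m$ whenever the price follows the $i$th pattern.

Let the price climb to $2^{m+1}$, making some of the $m$ dips on the way. A strategy that remembers which dips occurred sets cash aside only at the corresponding final prices. A strategy that has forgotten must provide for all $m$ of them, and this takes at least $2^{h-1}$ shares. A few running extremes cannot record a subset of the dips. Section 6.1 turns this example into a proof that no other short summary works either.

### 1.3. Overview of results

A *grid* consists of prices $0<p_{-n}<\dots<p_0=1<\dots<p_n$. Their indices $\Lambda=\{-n,\dots,n\}$ are called *levels*. The grid is *dyadic* if $p_i=2^i$. Only the guarantee is tied to the grid. Market may announce any non-negative prices.

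A price $r$ *passes* the test $[\ge i]$ if $r\ge p_i$, and the test $[\le i]$ if $r\le p_i$. A *word* is a sequence of tests of alternating kinds. It *occurs* in a price sequence if its tests are passed in order, at non-decreasing times. A *pattern* is a word of length $k$ ending in a $\ge$ test.

A *$k$-trade guarantee* $G$ assigns a non-negative payoff to each pattern. We write

$$X_G(\omega)=\max\{G(x)\mid x\text{ occurs in }\omega\},\qquad \max\emptyset=0 .$$

A strategy *meets $G$ from capital $c$* if, with $K_0=c$, it always has $K_t\ge X_G(\omega_0,\dots,\omega_t)$. We call $G$ an *adjuster* if some strategy meets it from capital 1.

A *finite-state strategy* has a finite set $Q$ of states, an initial state $q_0$, and a deterministic update $q_t=\delta(q_{t-1},\omega_t)$. It invests a fraction $w(q_t,\omega_t)\in[0,1]$ of its capital in the security. Its *memory* is $\log_2|Q|$ bits. The functions $\delta$ and $w$ are arbitrary and may depend on $G$. As usual for finite-state gamblers, the capital is not an input, since a real number could encode the whole past.

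Let $M_k(n,c)$ be the least memory that suffices to meet every $k$-trade adjuster on the grid from capital $c$. Throughout, $k$ is fixed, $n$ is large, and implied constants depend only on $k$.

**Theorem 1 (Memory).** *For every grid and every $k\ge2$,*

$$M_k(n,1)=\begin{cases}\Theta\big(n^{\lfloor k/3\rfloor}\big)&\text{if }k\equiv0,1\pmod 3,\\[2pt] \Theta\big(n^{\lfloor k/3\rfloor}\log n\big)&\text{if }k\equiv2\pmod 3.\end{cases}$$

For the second question we allow real registers. A *linear strategy with $D$ registers* maintains $v_t=A(\omega_{t-1},\omega_t)v_{t-1}\in\mathbb R^D$ from a fixed $v_0$, and holds $S_{t+1}=\langle s(\omega_t),v_t\rangle$ shares. The matrices $A$ and vectors $s$ depend arbitrarily on their arguments. This includes every finite mixture of threshold or finite-state strategies, with one account for each state of each component.

Let $D_k(n)$ be the least number of registers that suffices to meet every $k$-trade adjuster on the grid from capital 1.

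**Theorem 2 (Accounts).** *For every grid, $D_k(n)=n^{O(1)}$ if $k\le3$, and $\log D_k(n)=\Theta(n^{\lfloor k/4\rfloor})$ if $k\ge4$.*

The last theorem prices forgetting.

**Theorem 3 (Trade-off).** *Let the grid be dyadic, let $k\ge3$, and put $\mu=\lfloor (k-1)/2\rfloor$.*

*(a) If $2^{-n^{\lfloor k/3\rfloor}}\le\varepsilon\le1$, then $M_k(n,1+\varepsilon)=\Theta\big(n+\log(1/\varepsilon)\big)$.*

*(b) If $c\ge2$, then*

$$\frac{\lfloor n/(\mu+1)\rfloor}{64\,\mu\,c^{1/\mu}}-1\;\le\;M_k(n,c)\;\le\;O\!\left(\frac{n\log c}{c^{1/\mu}}+\log^2n\right).$$

In particular, a strategy that stores a bounded number of grid prices and values of $G$ has $O(\log n)$ bits. For some adjusters it then needs $\Omega((n/\log n)^\mu)$ times the capital of an unrestricted strategy.

### 1.4. Outline

Section 2 replaces Market by a random walk. Section 3 measures how much information the short words of a walk can carry. Sections 4, 5 and 6 prove the three theorems, and Section 7 discusses consequences and open points.

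## 2. Reduction to Random Walks

Put $p_{-n-1}=0$ and $p_{n+1}=\infty$. A *walk* is a sequence in $\{-n-1,\dots,n\}$ with steps $\pm1$ that stops if it reaches $-n-1$. In that case it is *complete*. We identify walks with their price sequences. They start at level 0 unless they continue another walk.

Let $W$ be the random walk whose price is a martingale below level $n$ and which always steps down from level $n$. It is the sequence of levels visited by a Brownian motion started at price 1 and stopped at 0. It is almost surely complete, and every complete walk has positive probability.

**Lemma 4.** *If a strategy meets a guarantee from capital $c$, its final capital on $W$ has expectation at most $c$. In particular, every adjuster has $\mathbb E X_G(W)\le1$.*

*Proof.* The capital stays non-negative whatever the next price is, so positions are non-negative. The price along $W$ is a supermartingale. Hence the capital is a non-negative supermartingale, and Fatou's lemma applies. □

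The next lemma is a converse that preserves memory. A *majorant* of $G$ is a deterministic finite automaton that reads walks, whose state determines the current level, and whose final state on each complete walk $\sigma$ determines an output $Y(\sigma)\ge X_G(\sigma)$.

**Lemma 5.** *Given a majorant of $G$, there is a finite-state strategy with the same states that meets $G$ from capital $\mathbb E Y(W)$.*

*Proof.* Discard unreachable states. The *cell* of a state at level $i\in\Lambda$ is $(p_{i-1},p_{i+1})$, and the cell of a final state is $\{0\}$. For $r$ in the cell of $q$, start a Brownian motion at $r$ and the automaton in $q$. Whenever the motion reaches the boundary of the current cell, feed that level to the automaton. Let $V(q,r)$ be the expected output. Then $V(q_0,1)=\mathbb E Y(W)$.

For a non-final $q$ and a price $s\ge0$, consider the states reachable from $q$, including $q$, whose cell contains $s$. Let $\delta(q,s)$ be one that minimises $V(\cdot,s)$, and let $\varphi(s)$ be the minimum. For $r$ in the cell of $q$ we have $\varphi(r)\le V(q,r)$. For $0\le a<r<b$, stopping the motion when it leaves $(a,b)$ gives

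$$V(q,r)\ge\frac{b-r}{b-a}\varphi(a)+\frac{r-a}{b-a}\varphi(b).$$

Consequently

$$S:=\sup_{b>r}\frac{\varphi(b)-V(q,r)}{b-r}\le\inf_{0\le a<r}\frac{V(q,r)-\varphi(a)}{r-a},$$

and so $V(q,r)+S(s-r)\ge\varphi(s)$ for all $s\ge0$. Letting $b\to\infty$ and taking $a=0$ shows that $0\le Sr\le V(q,r)$. Set $w(q,r)=Sr/V(q,r)$, with $0/0=0$. By induction $K_t\ge V(q_t,\omega_t)$.

The states $q_t$ are reached by walks $\sigma_t$, each extending the previous one. Since $\omega_t$ lies in the cell of $q_t$, the last level of $\sigma_t$ passes every test that $\omega_t$ passes. Therefore

$$X_G(\omega_0,\dots,\omega_t)\le X_G(\sigma_t)\le V(q_t,\omega_t),$$

where the last step holds because every completion of $\sigma_t$ has output at least $X_G(\sigma_t)$. □

The automaton that remembers the level and all occurring words of length at most $k$ can output $X_G$ itself. So $G$ is an adjuster iff $\mathbb E X_G(W)\le1$.

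We also note that $M_k$ and $D_k$ are non-decreasing in $k$. Indeed, prefixing every pattern with a test at level 0 leaves $X_G$ unchanged.

## 3. The Information in a Walk

The *$j$-profile* of a walk is the set of words of length at most $j$ that occur in it. The $j$-profile of a concatenation is determined by those of its parts. An *ascent* is a walk that starts at its minimum and ends at its maximum. A *descent* is the reflection of an ascent.

### 3.1. Counting profiles

**Lemma 6.** *For fixed $d\ge0$, the sequences with steps $\pm1$ on $N$ consecutive levels, starting anywhere, have $2^{O(N^d+\log N)}$ different $(2d+1)$-profiles.*

*Proof.* Let $P_d$ be the number of $(2d+1)$-profiles of ascents, or equivalently of descents.

In an ascent, an initial $\le$ test is best taken at the first entry, and a final $\ge$ test at the last. Removing such tests leaves a *dip word* $[\ge b_1][\le a_1]\cdots[\ge b_i][\le a_i]$ with $i\le d$. So the profile is determined by the two end levels and the occurring dip words with at most $d$ dips. This gives $P_0\le N^2$. The occurring single dips $(b,a)$ form a staircase region in an $N\times N$ array, so $P_1\le N^24^N$.

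For $d\ge2$, cut the ascent just before each first visit to a level. This produces at most $N$ blocks, each starting and ending at its own maximum. The first test of a dip can always be moved to the start of the block in which its second test is passed. Hence a dip word occurs iff it splits into dip words occurring in successive blocks.

Within a block, the first test of a dip word is best taken at the first entry, and at most $2d-1$ tests remain. Each block is a descent followed by an ascent. The $(2d-1)$-profiles of these pieces therefore determine the $(2d+1)$-profile of the whole ascent. Thus $P_d\le N P_{d-1}^{2N}$, and $\log P_d=O(N^d)$ for $d\ge1$.

Next let $C_j$, for $j\le2d+1$, count the $j$-profiles of sequences that start at their maximum or minimum. Cut such a sequence at the opposite extreme. The first part is an ascent or a descent, and the second again starts at one of its extremes. The first test of any occurring word can be taken in the first part. So only the $(j-1)$-profile of the second part matters, and $C_j\le2P_dC_{j-1}$, with $C_0=1$.

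Finally, cut an arbitrary sequence at its maximum and reverse the first part. This bounds the number of profiles by $C_{2d+1}^2\le(2P_d)^{4d+2}$. □

### 3.2. Example walks

The following walks show that the exponent $d$ is right. Write $[m]=\{1,\dots,m\}$.

**Lemma 7.** *Fix $g\ge1$ and put $H_g=(2g-1)m+2g$. There are words $x(y)$ for $y\in[m]^g$, and ascents $\sigma_Z$ from $0$ to $H_g$ for $Z\subseteq[m]^g$, such that:*

1. *$x(y)$ has length $2g$, begins with a $\ge$ test, and uses only levels strictly between $0$ and $H_g$;*
2. *$x(y)$ occurs in $\sigma_Z$ iff $y\in Z$;*
3. *if $Z$ lies within the lexicographically first $B$ elements of $[m]^g$, then $\sigma_Z$ has $O(m+B)$ steps.*

*Proof.* For $g=1$, climb from $0$ to $m+2$. On first reaching $i+1$ with $i\in Z$, step down once and resume the climb. Take $x(i)=[\ge i+1][\le i]$.

For $g>1$, place a reflected copy of the construction for $g-1$ on the levels from $m+1$ to $m+1+H_{g-1}$. Denote its words by $\bar x(y')$ and its descents by $\bar\sigma_{Z'}$. Put $b_i=m+1+H_{g-1}+i$ and $Z_i=\{y'\mid(i,y')\in Z\}$.

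The walk $\sigma_Z$ climbs from $0$ to $H_g$. On first reaching $b_i$ with $Z_i\ne\emptyset$, it goes straight down to the top of the copy, follows $\bar\sigma_{Z_i}$, and goes straight down to level $i$. It then resumes the climb. Take

$$x(i,y')=[\ge b_i]\;\bar x(y')\;[\le i].$$

If $Z_i$ is empty, the walk stays above $i$ after reaching $b_i$, and the word does not occur. Otherwise the two outer tests confine any occurrence to the descent from $b_i$ to $i$. In that descent, the first test of $\bar x(y')$ cannot be passed before $\bar\sigma_{Z_i}$, and its last test cannot be passed after it. So property 2 follows by induction.

The initial climb costs $O(m)$ steps, and so does each distinct proper prefix of an element of $Z$. Under the assumption of property 3 there are $O(1+B/m)$ such prefixes. □

## 4. Proof of Theorem 1

Split a pattern into $j$ past tests and $k-j$ future tests. The past can hold about $n^{\lfloor j/2\rfloor}$ bits, while the future can ask about $n^{k-j}$ questions. The two quantities balance near $j=2k/3$.

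### 4.1. Lower bound from Market's walks

By monotonicity in $k$, it suffices to take $k=2g+d$, where $d=\lfloor k/3\rfloor$ and $g\in\{d,d+1\}$. Choose $m=\Theta(n)$ with $H+2m+2\le n$, where $H=H_g$. We use Lemma 7 as stated when $k$ is odd, and reflected about level 0 when $k$ is even.

*Writing a table.* Identify $[m]^g$ with $[m]^d\times[m^{g-d}]$. For a function $f:[m]^d\to\{0,\dots,m^{g-d}\}$, let $\sigma_f$ be the walk for the set

$$Z_f=\{(y,f(y))\mid f(y)\ge1\}.$$

*Querying it.* Put $J=H+m+1$ for odd $k$, and $J=-(H+m+1)$ for even $k$. For $y\in[m]^d$, let $s(y)$ be the word of length $d$, ending in a $\ge$ test, whose $i$th test is $[\ge J+y_i]$ or $[\le J-y_i]$. It is empty when $d=0$. Let $\tau_y$ be the continuation that moves straight to each level of $s(y)$ in turn and then falls to price zero.

We claim that

$$x(y',v)\,s(y')\text{ occurs in }\sigma_f\tau_y\iff f(y')=v\ \text{ and }\ y'\le y\text{ coordinatewise}.\tag{1}$$

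The last test of $x(y',v)$ can be passed in $\tau_y$ only when $k$ is odd, and only during the final fall. That is too late for $s(y')$. Also, the first test of $s(y')$ cannot be passed in $\sigma_f$. So $x(y',v)$ must occur in $\sigma_f$ and $s(y')$ in $\tau_y$. The tests of $s(y')$ alternate between the two sides of $J$, so the $i$th must be passed on the swing of $\tau_y$ that turns at distance $y_i$ from $J$. This proves the forward implication, and the converse is immediate.

*The guarantee.* Write $|y|=\sum_iy_i$. Let $G_0$ pay $m|y|+v$ on $x(y,v)s(y)$. Let it pay $\Gamma=m(dm+1)$, which is at least each of these amounts, on the pattern with $k-1$ tests at level 0 followed by $[\ge n]$. All other patterns pay 0. With $\pi=\mathbb E X_{G_0}(W)\in(0,\Gamma]$, the guarantee $G_0/\pi$ is an adjuster.

By (1), the payoff on $\sigma_f\tau_y$ equals $m|y|+f(y)$ if $f(y)\ge1$, and is at most $m|y|$ if $f(y)=0$. Thus different values of $f(y)$ give different integer payoffs. Let $\tau_*$ climb straight to level $n$ and fall to price zero. The payoff on $\sigma_f\tau_*$ is $\Gamma$ for every $f$.

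**Lemma 8.** *Let $f\ne f'$. Suppose that a finite-state strategy meets $G_0$, and that its final capital exceeds $X_{G_0}$ by at most $\eta<1/3$ on all walks consisting of $\sigma_f$ or $\sigma_{f'}$ followed by some $\tau_y$ or by $\tau_*$. Then $\sigma_f$ and $\sigma_{f'}$ lead to different states.*

*Proof.* Otherwise each continuation multiplies the capital by the same factor after both walks. The final capitals then satisfy

$$K(\sigma_f\tau_y)\,K(\sigma_{f'}\tau_*)=K(\sigma_{f'}\tau_y)\,K(\sigma_f\tau_*).$$

Choose $y$ with $f(y)\ne f'(y)$. By symmetry we may assume that the payoffs $u$ on $\sigma_f\tau_y$ and $u'$ on $\sigma_{f'}\tau_y$ satisfy $u\ge u'+1$. Then $(u'+1)\Gamma\le(u'+\eta)(\Gamma+\eta)$. This gives $\Gamma\le\eta(u'+\Gamma+\eta)\le3\eta\Gamma$, a contradiction. □

A finite-state strategy that meets $G_0/\pi$ from capital 1 meets $G_0$ from capital $\pi$. By Lemma 4 its final capital then equals $X_{G_0}$ on every complete walk. Lemma 8 applies with $\eta=0$, and yields

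$$M_k(n,1)\ge m^d\log_2\big(1+m^{g-d}\big).$$

This is $\Omega(n^d)$ for $k=3d$, and $\Omega(n^d\log n)$ for $k=3d+2$.

### 4.2. Upper bound from Investor's automaton

The *residual* of a walk $\sigma$ is the function $\rho_\sigma(\tau)=X_G(\sigma\tau)$ on its completions $\tau$. The pairs (last level, residual) are the states of a majorant with output $X_G$. By Lemma 5 it suffices to count them.

For $0\le j\le k$, let $F_j(y)$ be the largest $G(xy)$ over words $x$ of length $j$ that occur in $\sigma$. Here $y$ ranges over the pattern endings of length $k-j$. Then

$$\rho_\sigma(\tau)=\max_{0\le j\le k}\ \max\{F_j(y)\mid y\text{ occurs in }\tau\}.\tag{2}$$

Put $d=\lfloor k/3\rfloor$. The tables $F_j$ with $j\le2d+1$ are determined by the $(2d+1)$-profile of $\sigma$. By Lemma 6 this takes $O(n^d+\log n)$ bits. Each remaining table has $O(n^{k-2d-2})$ entries. Each entry is 0 or a value of $G$, and so takes $O(\log n)$ bits. Finally $k-2d-2\le d$, with equality only when $k=3d+2$. This proves Theorem 1. □

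## 5. Proof of Theorem 2

Put $d=\lfloor k/4\rfloor$. The relevant quantity is now the dimension of the span of the residuals.

### 5.1. Lower bound from disjointness

We may assume that $k=4d\ge4$. Choose $m=\Theta(n)$ with $2H\le n$, where $H=H_d$. Take two reflected copies of Lemma 7 with $g=d$. The first descends from $0$ to $-H$, with words $x(y)$ and walks $\sigma_Z$. The second descends from $-H$ to $-2H$, with words $x'(y)$. Let $\tau_{Z'}$ be its walk for $Z'$, followed by a straight fall to price zero.

Let $G_0$ pay 1 on the patterns $x(y)x'(y)$ and 0 elsewhere. The last test of $x(y)$ cannot be passed in $\tau_{Z'}$. The first test of $x'(y)$ cannot be passed in $\sigma_Z$, and its last test cannot be passed in the final fall. Hence

$$X_{G_0}(\sigma_Z\tau_{Z'})=\mathbf 1_{\{Z\cap Z'\ne\emptyset\}}.$$

As a matrix in $(Z,Z')$, this is the all-ones matrix minus a tensor power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Its rank is at least $2^{m^d}-1$.

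Suppose that a linear strategy with $D$ registers meets the adjuster $G_0/\mathbb E X_{G_0}(W)$ from capital 1. By Lemma 4, its matrix of final capitals is a positive multiple of the one above. But its gain along $\tau_{Z'}$ is a linear function, depending only on $Z'$, of its registers after $\sigma_Z$. So that matrix has rank at most $D+1$. Therefore $D\ge2^{m^d}-2$.

### 5.2. Upper bound from the span of the residuals

Let $G$ be an adjuster, and write $\operatorname{prof}$ for the $(2d+1)$-profile. Since $k\le4d+3$, every $j$ in (2) has $j\le2d+1$ or $k-j\le2d+1$. So there are functions $\alpha,\beta$ with

$$\rho_\sigma(\tau)=\max\big\{\alpha(\operatorname{prof}\sigma,\tau),\ \beta(\sigma,\operatorname{prof}\tau)\big\},$$

where each value of $\beta$ is 0 or a value of $G$. Every residual is thus a sum of functions of the form

$$\tau\mapsto\mathbf 1_{\{\operatorname{prof}\tau=P'\}}\max\{\alpha(P,\tau),v\},$$

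indexed by two profiles $P,P'$ and one such value $v$. By Lemma 6, the residuals at each level span a space of dimension $2^{O(n^d+\log n)}$. Our register space is the direct sum of these spaces over the levels.

The registers hold $\rho_\sigma$ for an imagined walk $\sigma$. When a price $r$ arrives, we extend $\sigma$ step by step towards $r$ until the cell of its last level contains $r$. Each step acts linearly on residuals, so this update is linear on each summand.

Let $V(\sigma)$ be the expectation of $\rho_\sigma$ under the random walk. If $\sigma$ ends at $i\in\Lambda$, let $L_\sigma$ be the affine function with $L_\sigma(p_i)=V(\sigma)$ and $L_\sigma(p_{i\pm1})=V(\sigma,i\pm1)$. For $i=n$, and for complete $\sigma$, let it be the constant $V(\sigma)$. Our position is the slope of $L_\sigma$, which is linear in $\rho_\sigma$.

Consider a step to $\sigma'=(\sigma,i+1)$. The functions $L_\sigma$ and $L_{\sigma'}$ agree at $p_{i+1}$. Inserting a detour cannot decrease $X_G$, so

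$$L_{\sigma'}(p_i)=V(\sigma,i+1,i)\ge V(\sigma)=L_\sigma(p_i).$$

Hence $L_{\sigma'}(r)\le L_\sigma(r)$ for $r\ge p_{i+1}$, which is when this step is taken. Downward steps are symmetric, and the step to price zero gives equality at $r=0$. By induction, writing $\sigma_t$ for the imagined walk at time $t$,

$$K_t\ge L_{\sigma_t}(\omega_t)\ge X_G(\sigma_t)\ge X_G(\omega_0,\dots,\omega_t).$$

The last two inequalities hold because $\omega_t$ lies in the current cell. This proves Theorem 2. □

## 6. Proof of Theorem 3

The grid is now dyadic. We first prove the lower bound in (b), then (a), and then the upper bound in (b).

### 6.1. Lower bound for large capital

We may assume that $k=2\mu+1$. Put $m=\lfloor n/(\mu+1)\rfloor$, and let $h$ be the least integer with

$$2^{h\mu}>2^{\mu+2}c.\tag{3}$$

Then $2^h\le16c^{1/\mu}$. If $h>n$ the claimed lower bound is negative, so assume $h\le n$.

For $i\in[m]$, *pattern $i$* consists of the $\mu$ dips

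$$[\ge(z-1)m+i]\,[\le(z-1)m+i-h],\qquad z=1,\dots,\mu,$$

followed by $[\ge\mu m+i]$. It pays $2^{\mu m+i+h\mu}/m$, and all other patterns pay 0. This is an adjuster. Indeed, give $1/m$ of a share to the strategy that trades at the thresholds of pattern $i$. Each dip multiplies its holding by at least $2^h$.

Suppose that a strategy with state set $Q$ meets this guarantee from capital $c$. Put $\theta=2^{-h-1}$, and assume for a contradiction that

$$\ln(2|Q|)\le\frac{\theta m}{2\mu}.\tag{4}$$

We measure capital in shares, $\tilde K=K/\omega$. One round multiplies $\tilde K$ by $w+(1-w)\omega_t/\omega_{t+1}$. Market first moves to level 1, which does not increase $\tilde K$.

Market then crosses zones $z=1,\dots,\mu$. A crossing of zone $z$ is described by a set $Z\subseteq[m]$. From level $b=(z-1)m+i$ the price moves to $b+1$, directly if $i\notin Z$ and by way of a jump to $b-h$ if $i\in Z$.

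Fix the state at the start of a zone, and put each $i$ in $Z$ independently with probability $\theta$. Since $(1-\theta)/2+\theta2^h\le1$, the process $\tilde K$ is a supermartingale. With probability at least $1/2$, the crossing multiplies it by at most 2. So there is a family $\mathcal Z_z$ of such sets, of probability at least $1/(2|Q|)$, all leading to the same state. We use that state as the start of the next zone.

If the union of $\mathcal Z_z$ misses $u$ indices, then $(1-\theta)^u\ge1/(2|Q|)$. By (4) this gives $u\le m/(2\mu)$. Hence at least $m/2$ indices $i$ belong to all $\mu$ unions. For each such $i$, Market can cross the zones while making all the dips of pattern $i$. It arrives at level $\mu m+1$ with $\tilde K\le2^\mu c$, in a state that does not depend on $i$.

From there let the price double repeatedly. Normalise $\tilde K$ to 1 at level $\mu m+1$, and let $\gamma_i$ be the cash held at level $\mu m+i$, divided by the price. The next doubling lowers $\tilde K$ by $\gamma_i/2$, so $\sum_{i\le m}\gamma_i\le2$.

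Market may drop the price to zero just after reaching level $\mu m+i$, leaving only the cash. Each of our indices therefore has $2^\mu c\,\gamma_i\ge2^{h\mu}/m$. Summing gives $2^{\mu+1}c\ge2^{h\mu}/2$, which contradicts (3).

So (4) fails, and

$$1+\log_2|Q|\ge\ln(2|Q|)>\frac{m}{4\mu2^h}\ge\frac{m}{64\mu c^{1/\mu}}.$$

### 6.2. Both bounds for capital close to one

*Lower bound.* Section 6.1 with $c=2$ gives $M_k(n,1+\varepsilon)=\Omega(n)$. For the other term, put $d=\lfloor k/3\rfloor$ and use Section 4.1 with $g=d$. Restrict to functions $f$ supported on the first $B\le m^d$ addresses. By Lemma 7, the walks in Lemma 8 then have at most $L=O(n+B)$ steps.

Each step of $W$ has probability at least $1/3$. A strategy that meets $G_0$ from capital $(1+\varepsilon)\pi$ has expected final surplus at most $\varepsilon\Gamma$, by Lemma 4. On each of these walks its surplus is thus at most $\varepsilon\Gamma3^L$. When this is below $1/3$, Lemma 8 forces $2^B$ states.

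Since $\log_2(1/\varepsilon)\le n^d=O(m^d)$, we obtain $M_k(n,1+\varepsilon)\ge\Omega(\log(1/\varepsilon))-O(n)$. Together with the bound $\Omega(n)$, this is the lower bound in (a).

*Upper bound.* For $\ell\in\Lambda^k$, let $I_\ell$ be the event that $W$ visits $\ell_1,\dots,\ell_k$ at non-decreasing times. With $\ell_0=0$, optional stopping gives

$$\mathbb P(I_\ell)=\prod_{i=1}^k2^{-(\ell_i-\ell_{i-1})^+}.$$

Let $U=\max\{1/\mathbb P(I_\ell)\mid I_\ell\text{ occurs}\}$. If a pattern $x$ is passed at the levels $\ell$, then $x$ occurs throughout $I_\ell$. For an adjuster $G$, Lemma 4 then gives $G(x)\mathbb P(I_\ell)\le1$. Hence

$$X_G(W)\le U\le4^{nk}.\tag{5}$$

Each step of $W$ multiplies the square root of the price by at most $2\sqrt2/3<1$ in conditional expectation. Therefore

$$\mathbb P(W\text{ has more than }T\text{ steps})\le2^{n/2}(2\sqrt2/3)^T.\tag{6}$$

Choose $T=O(n+\log(1/\varepsilon))$ so that this is at most $\varepsilon4^{-nk}$. Let the automaton store the whole walk for $T$ steps, and only the level afterwards. It outputs $X_G$ if the walk ends in time, and $4^{nk}$ otherwise. This majorant has $O(T)$ bits and expected output at most $1+\varepsilon$. Lemma 5 completes the proof of (a).

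### 6.3. Upper bound for large capital

Investor will remember the large reversals of the price and assume that all small ones have happened. Fix an adjuster $G$ and an integer $h$ with $1\le h\le\log_2n$.

Enclose the walk in a *window* of $h+1$ consecutive levels. Initially the window is $[-h,0]$ if patterns begin with a $\ge$ test, and $[0,h]$ otherwise. Whenever the walk steps out, the window shifts by one level to follow it. The periods between shifts are *stages*, and the step to price zero is the exit from the last stage.

Each stage starts at an end of its window. Let $\zeta$ be the sequence of exit sides. It determines all windows and starting points, and given $\zeta$ the stages are independent.

A pattern is *credited at stage $i$* if two conditions hold:

- its first $k-1$ tests can be assigned, in order, to stages up to $i$, so that each is passed by some level of the assigned window;
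- the walk itself passes the last test during stage $i$.

Let $X'\ge X_G$ be the largest payoff of a credited pattern.

**Lemma 9.** $\mathbb E X'(W)\le2^{(h+2)\mu}$.

*Proof.* A *round trip* goes from the starting end of a window to the other end and back, without leaving the window. By optional stopping, the upward crossing succeeds with probability at least $2^{-h-1}$ and the downward crossing with probability at least $1/2$. After a round trip the stage starts afresh. Hence, for any event $E$ about one stage,

$$\mathbb P(\text{the stage begins with }t\text{ round trips and its remainder satisfies }E\mid\zeta)\ge2^{-(h+2)t}\,\mathbb P(E\mid\zeta).\tag{7}$$

Fix $\zeta$ and $v>0$. For each stage $i$, consider the patterns of payoff at least $v$ that satisfy the first crediting condition. Choose one, $x^i$, whose last test is lowest. Let $E_i$ be the event that the walk passes this test in stage $i$, with $E_i=\emptyset$ if there is no such pattern. The events $E_i^*=E_i\setminus\bigcup_{l>i}E_l$ partition $\{X'\ge v\}$.

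Assign the first $k-1$ tests of $x^i$ greedily to the earliest possible stages, and say that stage $l$ receives $u_l$ of them. The first of these $u_l$ tests is passed at the starting point of the stage. For the initial stage this follows from our choice of window. For a later stage, greediness means that no level of the previous window passes the test. So it is passed by the one new level, which is the starting point.

The remaining tests of stage $l$ are passed at alternate ends of the window. So $\lfloor u_l/2\rfloor$ round trips pass them all, and $\sum_l\lfloor u_l/2\rfloor\le\mu$.

Consider the event that every stage $l\le i$ begins with these round trips, the remainder of stage $i$ passes the last test of $x^i$, and no $E_l$ with $l>i$ occurs. This event lies in $E_i^*\cap\{X_G\ge v\}$. By (7) and independence, its conditional probability is at least $2^{-(h+2)\mu}\mathbb P(E_i^*\mid\zeta)$. Summing over $i$ gives

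$$\mathbb P(X_G\ge v\mid\zeta)\ge2^{-(h+2)\mu}\,\mathbb P(X'\ge v\mid\zeta).$$

Now average over $\zeta$, integrate over $v$, and use $\mathbb E X_G(W)\le1$. □

It remains to store $\zeta$ cheaply. Call a stage a *turn* if it exits at the end opposite to its start. Using (6), choose $T=O(n)$ such that $W$ has more than $T$ steps with probability at most $4^{-nk}$. Put

$$R=\big\lceil2eT2^{-h}+k\log_2(2n+1)\big\rceil,\qquad R'=2R+2k+1 .$$

We say that the walk *overflows* if it has more than $T$ steps or more than $R'$ turns.

**Lemma 10.** $\mathbb E[U\,\mathbf 1_{\{\text{overflow}\}}]\le2$.

*Proof.* By (5), walks with more than $T$ steps contribute at most 1. Let $E$ be the event of at most $T$ steps and more than $R'$ turns. Since $\mathbb E[U\mathbf 1_E]\le\sum_\ell\mathbb P(E\mid I_\ell)$, it suffices to bound each term by $(2n+1)^{-k}$.

Given $I_\ell$, the walk consists of $k+1$ independent first passages, to $\ell_1,\dots,\ell_k$ and then to price zero. A downward passage has the unconditioned law, so its price is a supermartingale. In an upward passage, conditioning multiplies the probability of a step from $i$ to $j$ by $p_j/p_i$. This makes the reciprocal price a supermartingale. In both cases the maximal inequality applies. From any stopping time, the chance of moving $h$ levels against the direction of the passage, before it ends, is at most $2^{-h}$.

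Call a stage *contrary* if the walk makes such a move from the start of the stage, before either the stage or the current passage ends. Given $I_\ell$ and the past, each stage is contrary with probability at most $2^{-h}$.

At most $k$ stages contain the end of one of the first $k$ passages. The other turns lie within single passages and alternate in direction, so within a passage every second one is contrary. The number of turns is thus at most $2k+1$ plus twice the number of contrary stages. Hence

$$\mathbb P(E\mid I_\ell)\le\binom TR2^{-hR}\le\left(\frac{eT2^{-h}}R\right)^R\le2^{-R}\le(2n+1)^{-k}.\qquad\square$$

We now assemble a majorant. The quantity $U$ can be tracked with $O(\log n)$ bits. Indeed, $\sum_i(\ell_i-\ell_{i-1})^+$ is the maximum of $2^k$ linear forms in $\ell$. Each form is maximised over visited sequences by keeping $k$ running maxima of partial sums, which are integers of size $O(n)$.

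Until overflow, the automaton also stores the level, the numbers of steps and stages, the largest payoff credited so far, and the set of turns. This determines all past windows, so it can update $X'$. After overflow it keeps only the level and the data for $U$. It outputs $U$ after overflow and $X'$ otherwise.

By (5) this is a majorant. By Lemmas 9 and 10 its expected output is at most $2^{(h+2)\mu}+2$. Since $R'\ge T2^{-h}$, there are at most $(e2^h)^{R'}$ possible sets of turns. The memory is therefore

$$O(hR'+\log n)=O\big(nh2^{-h}+\log^2n\big).$$

Take the largest $h\le\log_2n$ with $2^{(h+2)\mu}+2\le c$. Either $h=\lfloor\log_2n\rfloor$ or $2^h=\Theta(c^{1/\mu})$, and in both cases Lemma 5 gives the stated bound. If no $h\ge1$ qualifies, then $c$ is bounded and part (a) with $\varepsilon=1$ applies. This proves Theorem 3. □

## 7. Discussion/Conclusion

The case solved by Koolen and Vovk is the last in which a bounded number of stored prices and payoffs suffices. The first few worst-case orders are as follows, with the last row for the dyadic grid.

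| Trades $k$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Bits, capital 1 | $n$ | $n$ | $n\log n$ | $n^2$ | $n^2$ | $n^2\log n$ |
| Linear registers, capital 1 | $n^{O(1)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n^2)}$ |
| Bits, fixed capital $c>1$ | $n$ | $n$ | $n$ | $n$ | $n$ | $n$ |

Grid guarantees are special cases of guarantees with real thresholds, so the lower bounds apply to that larger class as well.

### 7.1. Applications

Koolen and Vovk observe that the price may be read as the likelihood ratio of two experts, and the invested fraction as a mixing weight under log loss. A capital factor $c$ then corresponds to $\log c$ of additional regret.

For $k\ge3$ on the dyadic grid, Theorem 3 gives the price of a memory limit in these terms. With $n^\alpha$ bits, where $0<\alpha<1$, the worst-case additional regret relative to an achievable $k$-trade guarantee is

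$$\big(\lfloor(k-1)/2\rfloor(1-\alpha)+o(1)\big)\log n .$$

### 7.2. Future work

Our upper bounds count the information carried between rounds. They do not bound the time needed to compute an update. The two sides of Theorem 3(b) differ by logarithmic terms, and we have proved the trade-off only for the dyadic grid. The corresponding trade-off for linear strategies remains open.
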